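\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Winf}{W_{2,\ell^\infty}}
\newcommand{\lp}{\lessapprox}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cum}{cum}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
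\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Delocalization of Bias without Convexity]{Convergence of Unadjusted Langevin without Convexity: First-Order Delocalization of Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Cheng, Niles-Weed and Weare proved that, for strongly log-concave targets with sparse interactions, the unadjusted Langevin algorithm with step size $h$ has $\Winf$ bias at most $\sqrt h$, up to powers of the condition number and of $\log d$. We remove the convexity assumption from this theorem and replace $\sqrt h$ by $h$, up to logarithms. This order is optimal. We require a potential with bounded Hessian, an interaction graph of polynomial growth, and a log-Sobolev inequality for the target. Nothing is assumed about third derivatives or conditional distributions, and the interactions need not be weak. Under the same assumptions the algorithm reaches $\Winf$ accuracy $\varepsilon$ in $\varepsilon^{-1}$ iterations, up to powers of the condition number and of $\log(d/\varepsilon)$. Since coupled trajectories no longer contract, we construct a Lipschitz map that moves every coordinate by about $h$ and sends the target to an almost stationary distribution of the algorithm.
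\end{abstract}

\maketitle

\section{Introduction}
Let $\pi\propto\exp(-V)$ be a probability distribution on $\bR^d$. It is stationary for the overdamped Langevin dynamics
\begin{equation}\label{eq:langevin}
\rd Y_t=-\nabla V(Y_t)\,\rd t+\sqrt2\,\rd B_t\,,
\end{equation}
where $B$ is a standard Brownian motion. Freezing the drift over intervals of length $h$ gives the unadjusted Langevin algorithm
\begin{equation}\label{eq:ula}
X_{(k+1)h}=X_{kh}-h\nabla V(X_{kh})+\sqrt2\,(B_{(k+1)h}-B_{kh})\,.
\end{equation}
We write $\rho_{kh}$ for the law of $X_{kh}$ and $\pi_h$ for the stationary distribution of \eqref{eq:ula}.

\subsection{Motivation}
The $W_2$ distance between $\pi_h$ and $\pi$ grows like $\sqrt d$ already for a standard Gaussian target, although each coordinate is then sampled accurately. Chen, Cheng, Niles-Weed and Weare \cite{CCNW} call this \emph{delocalization of bias}, and they measure it with the metric
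\[
\Winf(\mu,\nu)=\inf\Big\{\big(\bE|X-Y|_\infty^2\big)^{1/2}:\ X\sim\mu,\ Y\sim\nu\Big\}\,.
\]
Suppose that $\alpha I\preceq\nabla^2V\preceq\beta I$, put $\kappa=\beta/\alpha$, and suppose that balls of radius $r$ in the interaction graph have $O((r+1)^n)$ vertices. Their main theorem \cite[Theorem 2.4]{CCNW} gives, for $h\le1/\beta$,
\begin{equation}\label{eq:old}
\Winf(\pi_h,\pi)\le\sqrt{h\log(2d)}\,\big(O(\kappa\log(2d))\big)^{\frac n2+1}\,.
\end{equation}

The physical models that motivate \eqref{eq:old} are rarely convex, and the extension to densities that are not log-concave is raised as a problem in \cite[Section 4]{CCNW}. The proof of \eqref{eq:old} uses convexity to make trajectories with the same noise approach each other. In addition, \eqref{eq:old} is of order $\sqrt h$, while the bias for Gaussian targets is of order $h$. We address both points under the following assumption.

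\begin{assumption}\label{as:lsi}
The potential $V\in C^2(\bR^d)$ satisfies $-\beta I\preceq\nabla^2V\preceq\beta I$, and $\pi$ satisfies the log-Sobolev inequality with constant $\alpha\in(0,\beta]$:
\[
\KL(\rho\,\|\,\pi)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{\rho}{\pi}\Big|^2\rd\rho\qquad\text{for all smooth densities }\rho\,.
\]
We write $\kappa=\beta/\alpha$.
\end{assumption}

By the Bakry--\'Emery criterion, Assumption \ref{as:lsi} holds whenever $\alpha I\preceq\nabla^2V\preceq\beta I$.

\subsection{Literature review}
Under Assumption \ref{as:lsi}, Vempala and Wibisono \cite{VW} bounded the relative entropy bias by $O(\kappa\beta hd)$. For strongly convex $V$, Pedrotti and Whalley \cite{PW} recently proved $W_2(\pi_h,\pi)\le6h\sqrt{\kappa\beta d}$. They use a discrete Poisson equation to reach first order in $h$ without third derivatives. Both results concern all $d$ variables and call for a step size that is polynomially small in $d$.

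After \cite{CCNW}, the work closest to ours is that of Lacker and Zhou \cite{LZ}. For sparse potentials they bound the relative entropy between $K$-dimensional marginals of $\pi_h$ and $\pi$ by $O(hK)$, with no logarithm of $d$. They do not need convexity. In its place they assume a log-Sobolev inequality together with transport inequalities for the conditional distributions of $\pi$. The resulting $W_2$ bound is of order $\sqrt{hK}$ for each marginal separately. Their estimate in $\Winf$ requires strong convexity and weak interactions, and is of order $\sqrt h$.

The coupling method of \cite{CCNW} is extended to unadjusted Hamiltonian Monte Carlo and underdamped Langevin in \cite{CCNW2}. Chen, Pedrotti and Whalley \cite{CPW} study ridge-separable potentials in a subspace robust Wasserstein metric. Both papers assume strong convexity. Cui, Liu and Tong \cite{CLT} compare marginals of graphical models by Stein's method. To our knowledge, the literature contains no $\Winf$ bound with polylogarithmic dependence on $d$ for general sparse targets under Assumption \ref{as:lsi}. The sources of our techniques are discussed in Section \ref{sec:discussion}.

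\subsection{Main results}
\subsubsection{Two examples concerning the metric}
The $W_2$ distance between $K$-dimensional marginals is at most $\sqrt K\,\Winf$. There is no converse, because $\Winf$ asks for one coupling that is accurate in all coordinates at once.

\begin{example}
The uniform distributions on the even and on the odd vertices of $\{0,1\}^d$ have the same marginals on every proper subset of the coordinates. Their $\Winf$ distance is $1$.
\end{example}

Thus bounds on marginals do not by themselves extend \eqref{eq:old}. The next example shows the best rate that an extension can have.

\begin{example}\label{ex:gauss}
Let $V(x)=\beta|x|^2/2$ and $h\le1/\beta$. Then $\pi_h$ is the dilation of $\pi$ by the factor $(1-\beta h/2)^{-1/2}\ge1+\beta h/4$. The triangle inequality gives
\[
\Winf(\pi_h,\pi)\ge\frac{\beta h}4\big(\bE_\pi|x|_\infty^2\big)^{1/2}=\Omega\big(h\sqrt{\beta\log(2d)}\big)\,.
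\]
\end{example}

\subsubsection{Log-Sobolev target distributions with sparse interactions}
Our main result attains the rate of Example \ref{ex:gauss} up to powers of $\kappa$ and a logarithm.

\begin{theorem}[informal]
Let Assumption \ref{as:lsi} hold, and suppose that balls of radius $r$ in the interaction graph have $O((r+1)^n)$ vertices. Up to a constant depending on the growth of the graph, put
\[
\Gamma=\Big(\kappa\log\frac{ed}{\beta h}\Big)^{O(n+1)}\,.
\]
If $\beta h\le1/\Gamma$, then
\[
\Winf(\pi_h,\pi)\le\Gamma\sqrt\beta\,h\,.
\]
The iterates satisfy the same bound after $1/(\alpha h)$ steps, up to logarithmic factors.
\end{theorem}

\subsection{Organization of this paper}
Section \ref{sec:main} contains the precise statements, a sketch of the proof and nonconvex examples. Section \ref{sec:discussion} relates the proof to asymptotic expansions and other earlier methods, and Section \ref{sec:conclusions} concludes. The complete proofs are in Appendices \ref{app:dyn}--\ref{app:conv}.

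\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and its operator norm, $|\cdot|_\infty$ for the $\ell^\infty$ norm, and $x^{(i)}$ for the $i$-th coordinate. For $A\subseteq\{1,\dots,d\}$, the vector $x_A$ agrees with $x$ on $A$ and vanishes elsewhere. For a function, $\|f\|_\infty$ is the supremum norm, $\Lip(f)$ is the Euclidean Lipschitz constant, and $\pi(f)=\int f\,\rd\pi$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The semigroup of \eqref{eq:langevin} is $P_t$ and its generator is $\cL=\Delta-\nabla V\cdot\nabla$. The transition kernel of \eqref{eq:ula} is $Q$. It acts on functions as $Qf$ and on measures as $\mu Q$. Measures are identified with their densities, and $\Psi\#\pi$ is the image of $\pi$ under $\Psi$. The letter $C$ denotes universal constants.

\section{Log-Sobolev Distributions with Sparse Interactions}\label{sec:main}

\subsection{Sparse graphical models}
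Let $G$ be a graph on $\{1,\dots,d\}$. Write $\sfN_r(i)$ for the set of vertices within distance $r$ of $i$, and put $s_r=\max_i|\sfN_r(i)|$.

\begin{assumption}\label{as:sparse}
For each $i$, the function $\partial_iV$ depends only on the coordinates in $\sfN_1(i)$.
\end{assumption}

In \cite{CCNW} the potential is a sum of terms, each depending on one neighborhood of a graph. Joining the vertices at distance at most two in that graph gives Assumption \ref{as:sparse}, with the same parameters $s_r$ as there.

\subsection{Convergence bound for unadjusted Langevin}
For $0<h\le1/\beta$ define
\begin{equation}\label{eq:Lambda}
L=\log\frac{ed}{\beta h}\,,\qquad r_*=10^9\kappa L^3\,,\qquad\Lambda=2\kappa L\,s_{r_*}\,.
\end{equation}
The graph enters our bounds only through $\Lambda$. Let $\bar x$ be the mean of $\pi$.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. Let Assumptions \ref{as:lsi} and \ref{as:sparse} hold, and let $\beta h\le\Lambda^{-c}$. Then \eqref{eq:ula} has a unique stationary distribution $\pi_h$, and
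\begin{equation}\label{eq:bias}
\Winf(\pi_h,\pi)\le\Lambda^c\sqrt\beta\,h\,.
\end{equation}
Moreover, if $|X_0-\bar x|_\infty\le D_0$ almost surely, then for all $k\ge k_*:=\frac{cL}{\alpha h}\log(2+\sqrt\beta D_0)$,
\begin{equation}\label{eq:conv}
\Winf(\rho_{kh},\pi)\le\Lambda^c\sqrt\beta\,h\,,\qquad\TV(\rho_{kh},\pi_h)\le(\beta h/d)^{10}\,.
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
Take $\beta=1$ and $\bar x=0$, and ignore powers of $\Lambda$. Let $q$ be the transition density of \eqref{eq:ula}. The logarithm of the Metropolis--Hastings ratio $\pi(x)q(x,y)/(\pi(y)q(y,x))$ is
\begin{equation}\label{eq:a}
\begin{aligned}
a(y,x)={}&V(y)-V(x)+\tfrac12\langle x-y,\nabla V(x)+\nabla V(y)\rangle\\
&+\tfrac h4\big(|\nabla V(y)|^2-|\nabla V(x)|^2\big)\,.
\end{aligned}
\end{equation}
Put $X=y-h\nabla V(y)+\sqrt{2h}\,\xi$ with $\xi\sim\cN(0,I)$. For every function $U$,
\begin{equation}\label{eq:F}
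\frac{(\pi e^U)Q}{\pi e^U}(y)=\bE\,e^{F^U}\,,\qquad F^U=a(y,X)+U(X)-U(y)\,.
\end{equation}

We first find $U$ for which \eqref{eq:F} is constant, up to a high power of $h/d$, on a cube that carries almost all the mass of the iterates. If $U$ is a sum of small local terms, then so is $F^U$, and terms far apart are independent. The cumulant expansion of $\log\bE e^{F^U}$ therefore converges even when $hd$ is large. Its linear part $\bE a+(Q-1)U$ can be approximately inverted, because \eqref{eq:langevin} mixes in time $O(\kappa L)$ and information travels a graph distance $O(\kappa L)$ in that time. After $O(L)$ corrections we obtain a sum $U$ of local terms of size $h$.

Next, we construct a flow whose end map $\Psi$ sends $\pi$ to a measure $\mu$ almost proportional to $\pi e^U$. Its velocity has size $h$ in each coordinate and Lipschitz constant of order $h$. Hence $\Winf(\mu,\pi)$ is of order $h$, and $\mu$ inherits the log-Sobolev inequality.

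Finally, this inequality makes $Q$ contract relative entropy with respect to $\mu$. Since $\mu Q$ and $\mu$ almost agree, $\KL(\rho_{kh}\|\mu)$ decays to a high power of $h/d$. Talagrand's inequality then makes $W_2(\rho_{kh},\mu)$ negligible. The complete proof is given in Appendices \ref{app:dyn}--\ref{app:conv}.
\end{proof}

The proof shows that almost all of the bias comes from a deterministic change of variables.

\begin{proposition}\label{prop:map}
In the setting of Theorem \ref{thm:main}, there is a $C^1$ diffeomorphism $\Psi$ of $\bR^d$ with
\[
\sup_x|\Psi(x)-x|_\infty\le\Lambda^c\sqrt\beta\,h\,,\qquad\Lip(\Psi)\le1+\Lambda^c\beta h\,,
\]
such that $\KL(\rho\,\|\,\Psi\#\pi)\le(\beta h/d)^{30}$ for $\rho=\pi_h$ and for $\rho=\rho_{kh}$ with $k\ge k_*$.
\end{proposition}

We now specialize to the graphs of \eqref{eq:old}. Proposition \ref{prop:map} and the next theorem are proved in Appendix \ref{app:conv}.

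\begin{theorem}\label{thm:poly}
Let Assumptions \ref{as:lsi} and \ref{as:sparse} hold with $s_r\le C_G(r+1)^n$ for all $r\ge0$. There are a universal constant $c'$ and a constant $C'$ depending only on $C_G$ and $n$ such that the following holds. Put $\Gamma=C'(\kappa L)^{c'(n+1)}$. If $\beta h\le1/\Gamma$, then
\[
\Winf(\pi_h,\pi)\le\Gamma\sqrt\beta\,h\,.
\]
Moreover, let $|X_0-\bar x|_\infty\le D_0$ and $\varepsilon\in(0,1)$. There is a step size for which $\sqrt\alpha\,\Winf(\rho_{kh},\pi)\le\varepsilon$ whenever
\[
k\ge\frac{C'}{\varepsilon}\Big(\kappa\log\frac{ed}{\varepsilon}\Big)^{c'(n+1)}\log(2+\sqrt\beta D_0)\,.
\]
\end{theorem}

In particular, $\sqrt K/\varepsilon$ iterations give $W_2$ accuracy $\varepsilon$ for all $K$-dimensional marginals, up to logarithms and the dependence on $\alpha,\beta$. The corresponding number from \eqref{eq:old} is $K/\varepsilon^2$.

\begin{remark}
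We have not optimized or computed the universal exponents. For strongly convex $V$, Theorem \ref{thm:poly} improves on \eqref{eq:old} once $\beta h$ is below an inverse power of $\kappa\log(2d)$. For larger steps \eqref{eq:old} remains the better estimate. Compared with the marginal bounds of \cite{LZ}, we gain a factor $\sqrt h$ in $W_2$ and drop the assumption on conditional distributions, but we pay logarithmic factors.
\end{remark}

\subsection{Examples of nonconvex sparse graphical models}
In both examples below, $\alpha$, $\beta$, $C_G$ and $n$ are independent of $d$.

\begin{example}
Let $G$ be the nearest-neighbor graph on a finite subset of $\bZ^n$, and consider the massive sine-Gordon potential
\[
V(x)=\sum_i\Big(\tfrac12(x^{(i)})^2+b\cos x^{(i)}\Big)+\frac\gamma2\sum_{\{i,j\}\in E(G)}(x^{(i)}-x^{(j)})^2
\]
with $b>1$ and $0\le\gamma\le e^{-2b}/(4n)$. It is not convex at the origin. By the Holley--Stroock principle, each one-site conditional distribution has log-Sobolev constant at least $e^{-2b}$. The mixed second derivatives of $V$ have absolute row sums at most $2n\gamma$, so the Otto--Reznikoff criterion \cite{OR} gives $\pi$ a constant at least $e^{-2b}-2n\gamma$. Theorem \ref{thm:poly} applies with $\alpha=e^{-2b}/2$ and $\beta=2+b$.
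\end{example}

\begin{example}
The interactions may themselves be strong and nonconvex. Let $W\in C^2(\bR)$ satisfy Assumption \ref{as:lsi} with constants $\alpha_W,\beta_W$, let $|\gamma|<1$, and put
\[
V(x)=\sum_{i=1}^dW\big(x^{(i)}-\gamma x^{(i-1)}\big)\,,\qquad x^{(0)}=0\,.
\]
Then $\pi$ is the image of a product measure under a linear map of norm at most $(1-|\gamma|)^{-1}$. Theorem \ref{thm:poly} applies with $\alpha=(1-|\gamma|)^2\alpha_W$, $\beta=4\beta_W$ and $n=1$.
\end{example}

\section{Discussions and Relation to Asymptotic Arguments}\label{sec:discussion}
Expanding the stationary distribution of a numerical scheme by Poisson equations is classical \cite{TT,DF,Kopec}. After an integration by parts, the first-order formula of \cite[Proposition 3.1]{CCNW} corresponds to the correction $U=\frac h4(|\nabla V|^2-2\Delta V)$ in \eqref{eq:F}. This correction does not suffice for our proof, for two reasons. Under Assumption \ref{as:lsi} it is only continuous, so it cannot be differentiated to continue the expansion. Also, an expansion to any fixed order leaves an error proportional to $d$. We therefore work with the discrete kernel, whose Gaussian noise supplies regularity, and we make $O(L)$ corrections.

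The correction $U$ can have oscillation of order $hd$, so the Holley--Stroock principle gives no useful log-Sobolev constant for $\pi e^U$. This is why we need a Lipschitz bound on $\Psi$ as well as a bound on its displacement.

Several ingredients are borrowed. The quantity \eqref{eq:a} is a form of the shadow work of \cite{SCC}. Lemma \ref{lem:cluster} is a standard cluster expansion estimate \cite{KP}, proved by Dobrushin's induction \cite{Dob}. Finite iterations in exponentially weighted interaction norms are used in \cite{ADHH}. The flow in Appendix \ref{app:transport} is Moser's \cite{Moser}, and the power series for its potential is the one used by L\"uscher \cite{Luscher} for trivializing maps. The combination of rapid mixing with a finite speed of propagation appears in \cite{CLMP}, and it is used in \cite{CDL} to localize a transport generator for quantum Gibbs states. The shifted trajectories in Appendix \ref{app:dyn} follow \cite{ATW,AC}.

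\section{Conclusions}\label{sec:conclusions}
For sparse potentials with bounded Hessian, a log-Sobolev inequality is enough for delocalization of bias in the $\Winf$ metric. Up to logarithms and powers of $\kappa$, the bias is of first order in $h$, and the number of iterations needed for a given accuracy does not depend on $d$. The sharp powers of $\kappa$ and $\log d$ under Assumption \ref{as:lsi} are not determined here. We also do not know whether a Poincar\'e inequality would suffice, since our proof uses hypercontractivity to control the dynamics from every starting point.

\appendix

\section{Proofs of Estimates for the Dynamics}\label{app:dyn}

\subsection{Conventions}
Assumptions \ref{as:lsi} and \ref{as:sparse} hold throughout the appendices. The change of variables $x\mapsto\sqrt\beta(x-\bar x)$ turns $(\alpha,\beta,h)$ into $(1/\kappa,1,\beta h)$ and multiplies distances by $\sqrt\beta$. We may therefore assume that $\beta=1$ and $\bar x=0$. Put
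\[
\theta=e^{-L}=\frac h{ed}\,,\quad N=\Big\lceil\frac{400\kappa L}h\Big\rceil\,,\quad T=Nh\,,\quad R=\lceil10T\rceil\,,\quad J=\lceil100L\rceil\,.
\]
Since $10J^2R\le r_*$, every ball of radius at most $10J^2R$ in $G$ has at most $\Lambda$ vertices. No larger ball will be used. We write $A^{+r}$ for the set of vertices within distance $r$ of $A$.

The notation $u\lp v$, or $u=\tO(v)$, means that $|u|\le\Lambda^Cv$ for a universal exponent $C$. Since $\Lambda\ge2$, universal constants and the quantities $\kappa,T,R,J,\log N$ are all $\lp1$. We assume that
\[
h\le\Lambda^{-c_*}\,,
\]
where the universal constant $c_*$ is chosen last. No exponent hidden in $\lp$ depends on $c_*$. We will use two consequences finitely many times: a quantity $\lp\sqrt h$ is smaller than any prescribed universal constant, and a quantity $\lp d/\sqrt h$ is at most $\theta^{-1}$.

We use the following standard consequences of the log-Sobolev inequality \cite{BGL}. Let $Z\sim\pi$.
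\begin{itemize}
\item Centered $1$-Lipschitz functions of $Z$ are sub-Gaussian with variance proxy $\kappa$.
\item $\|P_tf-\pi(f)\|_{L^2(\pi)}\le e^{-t/\kappa}\|f\|_{L^2(\pi)}$.
\item $\|P_tf\|_{L^q(\pi)}\le\|f\|_{L^2(\pi)}$ for $q=1+e^{2t/\kappa}$.
\end{itemize}
The first of these, together with $\bE\nabla V(Z)=0$, gives
\begin{equation}\label{eq:basic}
\bE e^{(Z^{(i)})^2/(4\kappa)}\le\sqrt2\,,\quad|\nabla V(x)|\le\sqrt{\kappa d}+|x|\,,\quad|\partial_iV(x)|\le\sqrt{\kappa s_1}+|x_{\sfN_1(i)}|\,.
\end{equation}

\subsection{Finite speed of propagation and smoothing}
Write $\underline t=h\lfloor t/h\rfloor$.

\begin{lemma}\label{lem:speed}
Let $\tau(s)=s$ or $\tau(s)=\underline s$. Suppose that continuous paths $y,z:[0,T]\to\bR^d$ satisfy
\[
y_t^{(i)}-z_t^{(i)}=-\int_0^t\big(\partial_iV(y_{\tau(s)})-\partial_iV(z_{\tau(s)})\big)\rd s\qquad\text{for all }i\in A^{+R}\,.
\]
Then $\sup_t|(y_t-z_t)_A|\le e^{-10T}\sup_t|y_t-z_t|$.
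\end{lemma}

\begin{proof}
Our assumptions give $|(\nabla V(y)-\nabla V(z))_S|\le|(y-z)_{S^{+1}}|$ for every set $S$. Thus $\epsilon_r(t)=\sup_{s\le t}|(y_s-z_s)_{A^{+r}}|$ satisfies $\epsilon_r(t)\le\int_0^t\epsilon_{r+1}(s)\,\rd s$ for $r<R$. Iterating gives the factor $T^R/R!\le(eT/R)^R\le e^{-R}$.
\end{proof}

For each process that we associate below with a starting point $x$, Gr\"onwall's inequality and \eqref{eq:basic} bound the $L^p$ norm of its supremum over $[0,T]$ by $e^{3T}(|x|+\sqrt p)$. So whenever Lemma \ref{lem:speed} applies to two such processes,
\begin{equation}\label{eq:speedLp}
\Big\|\sup_{t\le T}|(y_t-z_t)_A|\Big\|_p\le\theta^{200}(|x|+\sqrt p)\,.
\end{equation}
Two solutions of the same equation with the same noise satisfy $|y_t-z_t|\le e^T|y_0-z_0|$. Hence, if $g$ depends only on $x_A$ and $k\le N$,
\begin{equation}\label{eq:local}
|Q^kg(x)-Q^kg(x_{A^{+R}})|\le\theta^{200}\Lip(g)|x|\,.
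\end{equation}

For bounded Lipschitz $f$ and $t>0$, interior parabolic regularity shows that $P_tf$ is $C^2$ and solves $\partial_tP_tf=\cL P_tf$. The next lemma uses only the bound on $\nabla^2V$.

\begin{lemma}\label{lem:smooth}
For bounded Lipschitz $f$, $k\ge1$ and $t>0$,
\begin{gather*}
\Lip(Q^kf)+\|Q^k\partial_if\|_\infty\le\frac{C\|f\|_\infty}{\sqrt{kh\wedge1}}\,,\\
|\nabla P_tf|\le\frac{C\|f\|_\infty}{\sqrt{t\wedge1}}\,,\qquad|\nabla^2P_tf|\le\frac{C\|f\|_\infty}{t\wedge1}\,.
\end{gather*}
\end{lemma}

\begin{proof}
By the semigroup property we may assume $kh\le2$ and $t\le1$. Start \eqref{eq:ula} at $x$, and consider the shifted chain $X_{lh}+(1-l/k)u+(l/k)u'$ for $0\le l\le k$. It starts at $x+u$. Its transitions are Gaussian with covariance $2hI$, and their means differ from those of $Q$ by at most $3(|u|+|u'|)/k$. The chain rule for relative entropy and Pinsker's inequality give
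\[
|\bE f(X_{kh}+u')-Q^kf(x+u)|\le C\|f\|_\infty\frac{|u|+|u'|}{\sqrt{kh}}\,.
\]
Taking $u'=0$ bounds $\Lip(Q^kf)$. Taking $u=0$ and differentiating in $u'$ bounds $Q^k\partial_if$, since $X_{kh}$ has a density. The shift $Y_s+(1-s/t)u$ and Girsanov's theorem bound $\nabla P_tf$ in the same way.

Let $M_{s,t}$ be the derivative of the flow of \eqref{eq:langevin} from time $s$ to time $t$. For $g\in C_b^1$ we have $\nabla P_tg=\bE[M_{0,t}^{\mathsf T}\nabla g(Y_t)]$, and $M_{0,t}=I-\int_0^tM_{s,t}\nabla^2V(Y_s)\,\rd s$. Applying this over time $t/2$ to $g=P_{t/2}f$, we get
\[
\nabla P_tf=P_{t/2}(\nabla P_{t/2}f)-\int_0^{t/2}P_s\big(\nabla^2V\,\nabla P_{t-s}f\big)\rd s\,.
\]
Take the inner product with a unit vector and use the gradient bound twice in each term. The result has Lipschitz constant at most $C\|f\|_\infty\big(t^{-1}+\int_0^{t/2}(st)^{-1/2}\rd s\big)\le C\|f\|_\infty/t$.
\end{proof}

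\subsection{Mixing from a point and moment bounds}

\begin{lemma}\label{lem:mix}
For $t\ge T/2$, $f\in L^2(\pi)$ and bounded $g$,
\begin{gather*}
|P_tf(x)|\le\|f\|_{L^2(\pi)}\exp\big(\theta^{300}(1+|x|^2)\big)\,,\\
|P_Tg(x)-\pi(g)|\le\theta^{100}(1+|x|)\|g\|_\infty\,.
\end{gather*}
\end{lemma}

\begin{proof}
Since $\nabla^2V\succeq-I$, Wang's Harnack inequality \cite{Wang} gives $|P_1f(x)|^q\le P_1(|f|^q)(y)\,e^{2|x-y|^2}$ for $q\ge2$. Integrate over $\{|y|^2\le2\kappa d\}$, which has $\pi$-measure at least $1/2$. This gives
\[
|P_1f(x)|\le\|f\|_{L^q(\pi)}\exp\big((1+8\kappa d+4|x|^2)/q\big)\,.
\]
Apply this to $P_{t-1}f$ with $q=1+e^{2(t-1)/\kappa}\ge\theta^{-398}$ to obtain the first bound. For the second, take $t=T/2$ and $f=P_{T/2}g-\pi(g)$, so that $\|f\|_{L^2(\pi)}\le\theta^{200}\|g\|_\infty$. This covers $|x|\le\theta^{-150}$. For larger $|x|$ the bound $2\|g\|_\infty$ suffices.
\end{proof}

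We say that a process is \emph{forced by} a progressively measurable $u_t$ if it solves \eqref{eq:langevin} with the additional drift $u_t$.

\begin{lemma}\label{lem:force}
Let $\widehat Y$ be forced by $u$, with $\cE=\frac12\int_0^T|u_t|^2\rd t<\infty$ almost surely. Let $Y$ solve \eqref{eq:langevin} with the same initial law. Suppose that $\bE\exp((Y_t^{(i)})^2/(8\kappa))\le e^b$ for some $t\le T$. Then for $p\ge2$,
\[
\|\widehat Y_t^{(i)}\|_p\le C\sqrt\kappa\,\big(\sqrt p+\sqrt b+\|\sqrt\cE\|_p\big)\,.
\]
\end{lemma}

\begin{proof}
Put $f(x)=(x^{(i)})^2/(8\kappa)$ and $\mathcal M=2^{-1/2}\int_0^Tu_t\cdot\rd B_t$. Girsanov's theorem gives $\bE e^{f(\widehat Y_t)-\mathcal M-\cE/2}\le e^b$. To justify this, switch off $u$ when its energy reaches a given level, and let the level tend to infinity. Also $\bE e^{\mathcal M-\cE/2}\le1$. By the Cauchy--Schwarz inequality, $\bE e^{(f(\widehat Y_t)-\cE-b)/2}\le1$. Hence $\|(f(\widehat Y_t)-\cE-b)_+\|_{p/2}\le Cp$, which proves the claim.
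\end{proof}

Interpolate \eqref{eq:ula} by $\rd X_t=-\nabla V(X_{\underline t})\,\rd t+\sqrt2\,\rd B_t$. Then $X$ is forced by $\delta_t=\nabla V(X_t)-\nabla V(X_{\underline t})$.

\begin{lemma}\label{lem:moments}
Let $X_0=x$. For $p\ge2$ and $t\le T$,
\begin{equation}\label{eq:mom1}
\|X_t^{(i)}\|_p\lp\sqrt p+|x|_\infty\,,\qquad\|\delta_t^{(i)}\|_p\lp\sqrt{hp}+h|x|_\infty\,.
\end{equation}
For every $k\ge0$,
\begin{equation}\label{eq:mom2}
\big\||X_{kh}|_\infty\big\|_{2J}\lp1+2^{-k/N}|x|_\infty\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $m=\max_i\sup_{t\le T}\|X_t^{(i)}\|_p$, which is finite. By \eqref{eq:basic}, $\|\delta_t^{(i)}\|_p\lp\sqrt{hp}+hm$ for all $i$.

Fix $i$, put $A=\sfN_R(i)$, and take $Z\sim\pi$ independent of $B$. Let $Y'$ start at $x_A+Z_{A^c}$ and be forced by $(\delta_t)_A$. By \eqref{eq:speedLp}, $\|X_t^{(i)}-(Y'_t)^{(i)}\|_p\le\theta^{200}(|x|+\sqrt p)$. The process $\widehat Y_t=Y'_t+(1-t)_+(Z-x)_A$ starts at $Z$, and it is forced by a drift $u$ with
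\[
|u_t|\le|(\delta_t)_A|+2\,\mathbf 1_{t\le1}|(Z-x)_A|\,.
\]
Since $|A|\le\Lambda$, we have $\|\sqrt\cE\|_p\lp\sqrt p+|x|_\infty+hm$. Lemma \ref{lem:force} with $b=1$ now gives $m\lp\sqrt p+|x|_\infty+hm$. The last term can be absorbed into the left side, which proves \eqref{eq:mom1}.

Next let $\widehat Y$ start at $x$ and be forced by $(\delta_t)_A$. By Lemma \ref{lem:mix} and \eqref{eq:basic}, Lemma \ref{lem:force} applies at time $T$ with $b=1+\theta^{300}|x|^2$. Together with \eqref{eq:speedLp} and \eqref{eq:mom1}, this gives
\[
\|X_T^{(i)}\|_p\lp\sqrt p+h|x|_\infty\,.
\]
Take $p=2J$, so that $d^{1/p}\le e$. Then $\||X_T|_\infty\|_p\le\Lambda^C+\frac12|x|_\infty$. Iterate this over blocks of $N$ steps using the Markov property, and use \eqref{eq:mom1} on the last incomplete block. This proves \eqref{eq:mom2}.
\end{proof}

By \eqref{eq:mom2}, \eqref{eq:basic} and Markov's inequality, we can fix a universal power $M$ of $\Lambda$ such that the cube $\cC=[-M,M]^d$ satisfies
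\begin{equation}\label{eq:cube}
\pi(|x|_\infty>M-1)\le\theta^{200}\,,\qquad\bP(X_{kh}\notin\cC)\le\theta^{200}\quad\text{if }|X_0|_\infty\le2^{k/N}\,.
\end{equation}
On $\cC$ we have $|\nabla V|_\infty\lp1$. Let $\Pi$ be the projection onto $\cC$. It acts coordinatewise and is $1$-Lipschitz.

\begin{lemma}\label{lem:equil}
Let $g$ be bounded and Lipschitz, and let it depend only on $x_A$, where $\diam A\le JR$. For $x\in\cC$,
\[
|Q^Ng(x)-\pi(g)|\lp\sqrt h\,\|g\|_\infty+\theta^{190}\Lip(g)\,.
\]
\end{lemma}

\begin{proof}
Let $\widehat Y$ start at $x$ and be forced by $(\delta_t)_{A^{+R}}$. By \eqref{eq:speedLp}, $|Q^Ng(x)-\bE g(\widehat Y_T)|\le\theta^{190}\Lip(g)$. By Girsanov's theorem and \eqref{eq:mom1}, the relative entropy of the law of $\widehat Y_T$ with respect to $P_T(x,\cdot)$ is at most $\frac14\bE\int_0^T|(\delta_t)_{A^{+R}}|^2\rd t\lp h$. Pinsker's inequality and Lemma \ref{lem:mix} complete the proof.
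\end{proof}

\section{An Almost Stationary Density}\label{app:density}
An \emph{interaction} is a family $g=(g_A)$ of bounded Lipschitz functions, labelled by nonempty vertex sets of finite diameter, such that $g_A$ depends only on $x_A$. We also write $g$ for $\sum_Ag_A$. Its \emph{range} is the largest diameter of a label with $g_A\ne0$. Define
\[
[g]_0=\max_i\sum_{A\ni i}e^{\diam(A)/R}\|g_A\|_\infty\,,\qquad[g]_1=\max_i\sum_{A\ni i}e^{\diam(A)/R}\Lip(g_A)\,,
\]
and $[g]=[g]_0+h^{3/2}[g]_1$. Terms that receive the same label are added. We will use two elementary facts.
\begin{itemize}
\item Replacing every label $A$ by $A^{+r}$, with $r\le R$, multiplies $[g]_0$ and $[g]_1$ by at most $e^2\Lambda$.
\item Deleting the terms with $\diam A>JR$ changes the sum by at most $de^{-J}[g]_0\le\theta^{99}[g]_0$.
\end{itemize}

In this appendix $X=y-h\nabla V(y)+\sqrt{2h}\,\xi$, and $F^U$ is defined by \eqref{eq:F}. Our aim is the following.

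\begin{proposition}\label{prop:U}
There are a constant $\lambda$ and an interaction $U$ of range at most $(J+2)R$ such that $[U]_0\lp h$, $[U]_1\lp\sqrt h$ and
\[
\big|\log\bE e^{F^U}-\lambda\big|\le\theta^{90}\qquad\text{for all }y\in\cC\,.
\]
\end{proposition}

\subsection{The cumulant expansion of one step}

\begin{lemma}\label{lem:cluster}
Let $W_1,\dots,W_d$ be real random variables indexed by the vertices of a graph whose degrees are less than $D$. Suppose that families indexed by disjoint sets with no edge between them are independent, and that $\|\exp(e|W_j|)-1\|_D\le1/(20D)$ for all $j$. Then the cumulants $\cum_r(W)$ of $W=\sum_jW_j$ satisfy
\[
\Big|\log\bE e^W-\sum_{r=1}^J\frac{\cum_r(W)}{r!}\Big|\le de^{-J}\,.
\]
\end{lemma}

\begin{proof}
For complex $z$ with $|z|\le e$, put $f_j=e^{zW_j}-1$ and $\mathcal Z_S=\bE\prod_{j\in S}(1+f_j)$. Color the graph properly with $D$ colors. H\"older's inequality across colors and independence within each color give $\bE\prod_{j\in H}|f_j|\le(20D)^{-|H|}$ for every set $H$.

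We show by induction on $|S|$ that $\mathcal Z_S\neq0$ and $|\mathcal Z_S/\mathcal Z_{S\setminus\{j\}}-1|\le1/(2D)$ for $j\in S$. Expand the product and sort the terms containing $f_j$ by the connected component $H$ of $j$. With $\overline H$ denoting $H$ together with its neighbors,
\[
\mathcal Z_S-\mathcal Z_{S\setminus\{j\}}=\sum_{\substack{j\in H\subseteq S\\H\text{ connected}}}\bE\Big[\prod_{i\in H}f_i\Big]\,\mathcal Z_{S\setminus\overline H}\,.
\]
The induction hypothesis gives $|\mathcal Z_{S\setminus\overline H}/\mathcal Z_{S\setminus\{j\}}|\le(1-\frac1{2D})^{-D|H|}\le2^{|H|}$. Counting embedded plane trees shows that at most $(4D)^{m-1}$ connected sets of size $m$ contain $j$. The induction closes because $\sum_{m\ge1}(4D)^{m-1}(10D)^{-m}=1/(6D)$.

Adding the vertices one at a time shows that $\log\bE e^{zW}$ has an analytic branch on $|z|<e$ that vanishes at $0$ and is bounded by $d$. Cauchy's estimate gives $|\cum_r(W)|/r!\le de^{-r}$, and we sum over $r>J$.
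\end{proof}

We now split $F^U$ into local terms. We have $a=\sum_ja_j$, where
\begin{align*}
a_j(y,x)={}&(x^{(j)}-y^{(j)})\int_0^1\Big(\frac{\partial_jV(x)+\partial_jV(y)}2-\partial_jV(y+s(x-y))\Big)\rd s\\
&+\frac h4\big(\partial_jV(y)^2-\partial_jV(x)^2\big)\,.
\end{align*}
Give $a_j(y,X)$ the label $\sfN_2(j)$, and give $U_A(X)-U_A(y)$ the label $A^{+1}$. Then $F^U=\sum_AF_A$, where $F_A$ depends only on $(y_A,\xi_A)$. For such a random family, define $[F]_0$ and $[F]_1$ as above, using the supremum norm and the Lipschitz constant of the map $y\mapsto F_A(y,\cdot)$ from $\cC$ to $L^J$.

\begin{lemma}\label{lem:nonlinear}
Fix a universal exponent $c_1$. To each interaction $U$ of range at most $(J+2)R$ with $[U]_1\le\Lambda^{c_1}\sqrt h$, one can associate an interaction $\cR(U)$ such that $[\cR(U)]\lp h^2$ and
\begin{equation}\label{eq:expansion}
\big|\log\bE e^{F^U}-\bE F^U-\cR(U)\big|\le\theta^{99}\qquad\text{on }\cC\,.
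\end{equation}
For two such interactions $U$ and $U'$,
\begin{equation}\label{eq:Rdiff}
[\cR(U)-\cR(U')]\lp h\,[F^U-F^{U'}]_0+h^{5/2}[F^U-F^{U'}]_1\,.
\end{equation}
The hidden exponents depend only on $c_1$.
\end{lemma}

\begin{proof}
All labels of $F=F^U$ have diameter at most $2JR$. For such a set $A$ and $y\in\cC$, we have $|(X-y)_A|\lp\sqrt h(1+|\xi_A|)$. It follows that
\[
|a_j(y,X)|\lp h(1+|\xi_{\sfN_1(j)}|^2)\,,\qquad|U_A(X)-U_A(y)|\lp\sqrt h\Lip(U_A)(1+|\xi_A|)\,.
\]
For fixed $\xi$, the Lipschitz constants of these two functions of $y\in\cC$ are $\lp\sqrt h(1+|\xi_{\sfN_1(j)}|)$ and at most $3\Lip(U_A)$, respectively. Hence
\begin{equation}\label{eq:Fsize}
[F]_0\lp h\,,\qquad[F]_1\lp\sqrt h\,.
\end{equation}

Let $W_j$ be the sum of the $F_A$ whose label has smallest element $j$. It depends on $\xi$ only through $\sfN_{2JR}(j)$, and $|W_j|\lp h(1+|\xi_{\sfN_{2JR}(j)}|^2)$. Join two indices when their distance in $G$ is at most $4JR$, and put $D=s_{4JR}\le\Lambda$. Gaussian integration gives
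\[
\|e^{e|W_j|}-1\|_D\le e\|W_j\|_{2D}\,\|e^{e|W_j|}\|_{2D}\lp h\,.
\]
So Lemma \ref{lem:cluster} applies. By multilinearity of joint cumulants, it gives \eqref{eq:expansion} with
\[
\cR(U)_A(y)=\sum_{r=2}^J\frac1{r!}\sum_{A_1\cup\dots\cup A_r=A}\cum(F_{A_1},\dots,F_{A_r})(\Pi y)\,.
\]

A joint cumulant vanishes unless the intersection graph of $A_1,\dots,A_r$ is connected. In that case $\diam A\le\sum_l\diam A_l\le2J^2R$, so every $A_l$ lies in $\sfN_{2J^2R}(i)$ whenever $i\in A$. The formula for cumulants in terms of moments and H\"older's inequality give $|\cum(Z_1,\dots,Z_r)|\le r!\,J^r\prod_l\|Z_l\|_J$ for $r\le J$. Therefore the terms of order $r$ contribute at most $(J\Lambda[F]_0)^r$ to $[\cR(U)]_0$. Changing one argument at a time, they contribute at most $r(J\Lambda)^r[F]_0^{r-1}[F]_1$ to $[\cR(U)]_1$. By \eqref{eq:Fsize} these series converge geometrically, and $[\cR(U)]\lp h^2$.

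For the difference, put $\Phi=F^U-F^{U'}$ and again change one argument at a time. The same estimates give
\[
[\cR(U)-\cR(U')]_0\lp h[\Phi]_0\,,\qquad[\cR(U)-\cR(U')]_1\lp h[\Phi]_1+\sqrt h\,[\Phi]_0\,.
\]
This proves \eqref{eq:Rdiff}.
\end{proof}

\subsection{The first correction}
Without third derivatives, the local terms of $\bE a(y,X)$ can be of size $h$. Summing them over $N$ steps would give a correction of order one. The next lemma finds the cancellation that reduces this to order $h$.

\begin{lemma}\label{lem:first}
There are interactions $U^0$ and $f$ of range at most $JR$ such that $[U^0]_0\lp h$, $[U^0]_1\lp\sqrt h$, $[f]\lp h^2$ and $|\bE F^{U^0}-f|\le\theta^{100}$ on $\cC$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the mean of $a$.} Fix $y$, and put $b=\nabla V(y)$, $X_t=y-tb+\sqrt2B_t$ and $\zeta_t=\nabla V(X_t)-b$ for $0\le t\le h$. It\^o's formula and Gaussian integration by parts give
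\begin{align*}
\bE[V(y)-V(X_h)]&=h|b|^2+\int_0^h\bE[b\cdot\zeta_t-\Delta V(X_t)]\,\rd t\,,\\
\tfrac12\bE\langle X_h-y,2b+\zeta_h\rangle&=-h|b|^2-\tfrac h2\,b\cdot\bE\zeta_h+h\,\bE\Delta V(X_h)\,.
\end{align*}
The last term of \eqref{eq:a} equals $-\frac h2b\cdot\zeta_h-\frac h4|\zeta_h|^2$. Let $H_t=e^{t\Delta}$ be the heat semigroup, and put
\[
\bar b=\nabla V\circ\Pi\,,\qquad\bar Q_t\psi(y)=(H_t\psi)(y-t\bar b(y))\,.
\]
The field $\bar b$ is $1$-Lipschitz with $|\bar b|_\infty\lp1$, and $\bar Q_h\psi=Q\psi$ on $\cC$. Adding the three terms, we find that on $\cC$
\begin{equation}\label{eq:mean}
\bE a(y,X)=\sum_j\Big(m_j-\frac h4\bE(\zeta_h^{(j)})^2\Big)\,,
\end{equation}
where
\[
m_j=\int_0^h\big[(\bar Q_h-\bar Q_t)\partial_{jj}V-\bar b^{(j)}(\bar Q_h-\bar Q_t)\partial_jV\big]\rd t\,.
\]
The function $\frac h4\bE(\zeta_h^{(j)})^2$ depends only on $\sfN_2(j)$. On $\cC$ it is $\tO(h^2)$ and has Lipschitz constant $\tO(h^{3/2})$.

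\textbf{Step 2: a corrector for the heat flow.} Directional derivatives of $H_t\psi$ of order $l\le3$ are bounded by $Ct^{-l/2}\|\psi\|_\infty$. Let $m_j^0=\int_0^h(H_h-H_t)\partial_{jj}V\,\rd t$, which depends only on $\sfN_1(j)$. Since
\[
H_{kh}m_j^0=\int_0^ht\,\Delta H_{kh+t}\partial_{jj}V\,\rd t\,,
\]
we have $\|H_{kh}m_j^0\|_\infty\lp h/(k+1)$ and $\Lip(H_{kh}m_j^0)\lp\sqrt h/(k+1)^{3/2}$ for $k\ge0$. Thus $u_j=\sum_{k<N}H_{kh}m_j^0$ satisfies
\begin{equation}\label{eq:uj}
\|u_j\|_\infty\lp h\,,\quad\Lip(u_j)\lp\sqrt h\,,\quad m_j^0+(H_h-1)u_j=H_Tm_j^0=\tO(h^2)\,.
\end{equation}
Put $g_j=m_j+(\bar Q_h-1)u_j$. This function depends only on $\sfN_2(j)$. The heat kernel bounds and \eqref{eq:uj} give $\|g_j\|_\infty\lp h$ and $\Lip(g_j)\lp\sqrt h$.

\textbf{Step 3: the remainder is a divergence.} We claim that, almost everywhere,
\begin{equation}\label{eq:div}
g_j=\sum_{i\in\sfN_1(j)}\partial_iw_{ij}+\tO(h^2)\,,
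\end{equation}
with Lipschitz functions $w_{ij}$ satisfying $\|w_{ij}\|_\infty\lp h^2$. Let $\psi$ be bounded and depend only on $\sfN_1(j)$. Taylor's formula and the bound $|\partial_i\bar b^{(i)}|\le1$ give
\[
\bar Q_t\psi=H_t\psi-\sum_{i\in\sfN_1(j)}\partial_i\big(t\,\bar b^{(i)}H_t\psi\big)+\tO(t\|\psi\|_\infty)\,.
\]
Apply this to $\psi=\partial_{jj}V$ inside the integral defining $m_j$, and to $\psi=u_j$. By \eqref{eq:uj}, these terms of $g_j$ together have the form \eqref{eq:div}. For the remaining term, $\partial_jV$ is $1$-Lipschitz, so $\bar Q_t\partial_jV=H_t\partial_jV+\tO(t)$. Moreover,
\[
\bar b^{(j)}(H_h-H_t)\partial_jV=\sum_{i\in\sfN_1(j)}\partial_i\Big(\bar b^{(j)}\int_t^hH_s\partial_{ij}V\,\rd s\Big)+\tO(h)\,.
\]
Integrating over $t\in[0,h]$ proves \eqref{eq:div}.

\textbf{Step 4: summation along the chain.} By \eqref{eq:div} and Lemma \ref{lem:smooth}, $\|Q^kg_j\|_\infty\lp h^2/\sqrt{kh\wedge1}$ for $k\ge1$. Hence $v_j=\sum_{k<N}Q^kg_j$ and its partial sums are $\tO(h)$. Writing $v_j=g_j+Q\sum_{k<N-1}Q^kg_j$, Lemma \ref{lem:smooth} also gives $\Lip(v_j)\lp\sqrt h$. On $\cC$,
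\[
m_j+(Q-1)(u_j+v_j)=Q^Ng_j\,,
\]
and we have $\|Q^Ng_j\|_\infty\lp h^2$ and $\Lip(Q^Ng_j)\lp h$. With $S_j=\sfN_{R+2}(j)$ as label, let $U^0$ and $f$ have the respective terms
\[
u_j(y)+v_j(y_{S_j})\qquad\text{and}\qquad Q^Ng_j(y_{S_j})-\tfrac h4\,\bE(\zeta_h^{(j)})^2(\Pi y)\,.
\]
They satisfy the stated bounds. By \eqref{eq:local}, restricting the arguments to $S_j$ changes the sum of the identities above by at most $\theta^{100}$ on $\cC$. Together with \eqref{eq:mean}, this proves the lemma.
\end{proof}

\subsection{Higher corrections}

\begin{lemma}\label{lem:solver}
Let $g$ be an interaction of range at most $JR$ with $[g]\le1$. There are interactions $\phi$ and $g'$ of range at most $(J+2)R$ such that
\[
|g+(Q-1)\phi-g'-\pi(g)|\le\theta^{100}\qquad\text{on }\cC\,,
\]
and
\[
[g']\lp\sqrt h\,[g]\,,\quad[\phi]_0\lp\frac{[g]}h\,,\quad[\phi]_1\lp\frac{[g]}{h^{3/2}}\,,\quad[\phi(X)-\phi(y)]_0\lp\frac{[g]}{\sqrt h}\,.
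\]
\end{lemma}

\begin{proof}
For each $A$, give the label $A^{+R}$ to the terms
\[
\sum_{k<N}Q^kg_A(y_{A^{+R}})\quad\text{of }\phi\,,\qquad Q^Ng_A(\Pi y_{A^{+R}})-\pi(g_A)\quad\text{of }g'\,.
\]
The approximate identity follows by telescoping and \eqref{eq:local}, since $N\sum_A\Lip(g_A)\le\theta^{-4}$ and $|y|+\bE|X|\le\theta^{-1}$ on $\cC$. Lemma \ref{lem:equil} gives $[g']_0\lp\sqrt h[g]$, and Lemma \ref{lem:smooth} gives $[g']_1\lp[g]_0$. The bound on $[\phi]_0$ follows from $N\lp1/h$.

By Lemma \ref{lem:smooth}, the sum over $1\le k<N$ has Lipschitz constant $\lp\|g_A\|_\infty/h$. Its increment from $y$ to $X$ therefore has $L^J$ norm $\lp\|g_A\|_\infty/\sqrt h$. The term $k=0$ has Lipschitz constant $\Lip(g_A)$ and increment at most $2\|g_A\|_\infty$. This gives the last two bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:U}]
For $0\le m\le J$ we construct an interaction $U^m$, a constant $\lambda_m$ and an interaction $g^m$ of range at most $JR$ such that
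\begin{equation}\label{eq:induct}
|\bE F^{U^m}+\cR(U^m)-\lambda_m-g^m|\le(m+1)\theta^{98}\ \text{ on }\cC\,,\qquad[g^m]\le e^{-m}[g^0]\,.
\end{equation}
Take $U^0$ and $f$ from Lemma \ref{lem:first}, and put $\lambda_0=0$. Let $g^0$ be $f+\cR(U^0)$ with the terms of diameter greater than $JR$ deleted. Then \eqref{eq:induct} holds for $m=0$, and $[g^0]\lp h^2$.

Given stage $m$, apply Lemma \ref{lem:solver} to $g^m$ to obtain $\phi$ and $g'$. Put $U^{m+1}=U^m+\phi$ and $\lambda_{m+1}=\lambda_m+\pi(g^m)$. Let $g^{m+1}$ be
\[
g'+\cR(U^{m+1})-\cR(U^m)
\]
with the terms of diameter greater than $JR$ deleted. Since $\sum_{l\le m}[g^l]\le2[g^0]$, Lemma \ref{lem:solver} gives $[U^{m+1}]_0\lp h$ and $[U^{m+1}]_1\lp\sqrt h$. The exponents here come only from $U^0$, $g^0$ and Lemma \ref{lem:solver}. So Lemma \ref{lem:nonlinear} applies with one exponent $c_1$ for all $m$.

The first inequality in \eqref{eq:induct} holds at stage $m+1$ because $\bE F^{U^{m+1}}=\bE F^{U^m}+(Q-1)\phi$. For the second, $F^{U^{m+1}}-F^{U^m}=\phi(X)-\phi(y)$ and $[\phi(X)-\phi(y)]_1\lp[\phi]_1$. Thus \eqref{eq:Rdiff} gives
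\[
[g^{m+1}]\lp\big(\sqrt h+h\cdot h^{-1/2}+h^{5/2}\cdot h^{-3/2}\big)[g^m]\,,
\]
with an exponent independent of $m$. Hence $[g^{m+1}]\le e^{-1}[g^m]$.

Finally take $U=U^J$ and $\lambda=\lambda_J$. Since $|g^J|\le de^{-J}\le\theta^{99}$, the proposition follows from \eqref{eq:induct} and \eqref{eq:expansion}.
\end{proof}

\section{A Transport Map Close to the Identity}\label{app:transport}

\begin{proposition}\label{prop:transport}
Let $U$ be as in Proposition \ref{prop:U}. There is a $C^1$ diffeomorphism $\Psi$ with $\sup_x|\Psi(x)-x|_\infty\lp h$ and $\Lip(\Psi)\le1+\tO(h)$ such that
\[
\Psi\#\pi=\pi\,e^{U-\gamma+\omega}\,,
\]
where $\gamma$ is a constant with $|\gamma|\le d$, and $|\omega(x)|\le\theta^{40}(1+|x|)$ for all $x\in\bR^d$.
\end{proposition}

We first solve the Poisson equation for $\cL$ approximately, with a solution that is exactly local.

\begin{lemma}\label{lem:poisson}
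Let $g$ be bounded and Lipschitz, and let it depend only on $x_A$. There is a $C^2$ function $\phi$, depending only on $A^{+(R+1)}$, such that $|\nabla\phi|+|\nabla^2\phi|\lp\|g\|_\infty$ and
\[
|\cL\phi(x)+g(x)-\pi(g)|\le\theta^{99}\big(\|g\|_\infty+\Lip(g)\big)(1+|x|)\qquad\text{for all }x\,.
\]
\end{lemma}

\begin{proof}
Put $S=A^{+(R+1)}$. Let $P_t^S$ and $\cL_S$ be the semigroup and generator of the Langevin dynamics for $V(x_S)$ in the coordinates of $S$, with the other coordinates held at zero. With $t_0=\theta^{300}$, define
\[
\phi=\int_{t_0}^TP_t^Sg\,\rd t\,.
\]
Lemma \ref{lem:smooth} applies to $P_t^S$, and it gives the derivative bounds because $T+\log(1/t_0)\lp1$. Moreover,
\[
\cL\phi+g-\pi(g)=(g-P^S_{t_0}g)+(P_T^Sg-P_Tg)+(P_Tg-\pi(g))+(\cL-\cL_S)\phi\,.
\]
The first term is at most $C\Lip(g)\big(\sqrt{t_0d}+t_0(\sqrt{\kappa d}+|x|)\big)$. The second is bounded by \eqref{eq:speedLp}, and the third by Lemma \ref{lem:mix}. The fourth equals
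\[
-\sum_{i\in S}\big(\partial_iV(x)-\partial_iV(x_S)\big)\partial_i\phi(x)\,,
\]
and only the indices $i\notin A^{+R}$ contribute. For these, Lemma \ref{lem:speed} gives $|\partial_iP_t^Sg|\le e^{-9T}\Lip(g)$. So the fourth term is at most $\sqrt d\,Te^{-9T}\Lip(g)|x|$. Adding the four bounds proves the lemma.
\end{proof}

This argument needs no mixing assumption on $P_t^S$, which is why no hypothesis on conditional distributions appears in our theorems.

\begin{proof}[Proof of Proposition \ref{prop:transport}]
Group the terms of $U$ by the smallest element $j$ of their labels, and apply the heat semigroup for time $\theta^{100}$ to each group. This gives $\widetilde U=\sum_j\widetilde U_j$, where $\widetilde U_j$ is smooth and depends only on $\sfN_{2JR}(j)$, and
\[
\|\widetilde U_j\|_\infty\lp h\,,\quad\Lip(\widetilde U_j)\lp\sqrt h\,,\quad\|\widetilde U-U\|_\infty\le\theta^{49}\,,\quad|\nabla^2\widetilde U|\le\theta^{-51}\,.
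\]
In particular, $|\nabla\widetilde U|_\infty\lp\sqrt h$.

Put $g_j^0=\widetilde U_j$. For $0\le m<J$, let $\phi_j^m$ be given by Lemma \ref{lem:poisson} for $g_j^m$, and put
\[
g_j^{m+1}=\nabla\widetilde U\cdot\nabla\phi_j^m\,.
\]
Each step enlarges the radius of dependence by at most $5JR$, so all these functions depend only on $\sfN_{7J^2R}(j)$. Consequently $\|g_j^{m+1}\|_\infty\lp\sqrt h\,\|g_j^m\|_\infty$, with an exponent independent of $m$. It follows that
\[
\|g_j^m\|_\infty+|\nabla\phi_j^m|+|\nabla^2\phi_j^m|\lp e^{-m}h\,,\qquad\Lip(g_j^m)\le\theta^{-52}
\]
for $m<J$, and that $\|g_j^J\|_\infty\le e^{-J}$.

For $s\in[0,1]$, put $\phi_s=\sum_j\sum_{m<J}s^m\phi_j^m$ and $\gamma_s=\sum_j\sum_{m<J}s^m\pi(g_j^m)$. Then $|\gamma_s|\le d$. By Lemma \ref{lem:poisson} the sums over $m$ telescope, and
\begin{equation}\label{eq:moser}
\big|\cL\phi_s+s\nabla\widetilde U\cdot\nabla\phi_s+\widetilde U-\gamma_s\big|\le\theta^{44}(1+|x|)\,.
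\end{equation}
Each coordinate appears in at most $J\Lambda$ of the functions $\phi_j^m$. Therefore $|\nabla\phi_s|_\infty\lp h$ and $|\nabla^2\phi_s|\lp h$.

Let $\Psi_s$ be the flow of $\dot x_s=\nabla\phi_s(x_s)$, and put $\Psi=\Psi_1$. The last two estimates give the bounds on its displacement and Lipschitz constant. By Liouville's formula, the density $\mu_s=\Psi_s\#\pi$ satisfies $\frac{\rd}{\rd s}\log\mu_s(x_s)=-\Delta\phi_s(x_s)$. Hence
\[
\frac{\rd}{\rd s}\Big[\Big(\log\frac{\mu_s}\pi-s\widetilde U\Big)(x_s)\Big]=-\big(\cL\phi_s+s\nabla\widetilde U\cdot\nabla\phi_s+\widetilde U\big)(x_s)\,.
\]
Integrate over $s\in[0,1]$, using \eqref{eq:moser} and $|x_s|\le|x_1|+\sqrt d$. Replacing $\widetilde U$ by $U$ then proves the proposition with $\gamma=\int_0^1\gamma_s\,\rd s$.
\end{proof}

\section{Proofs of the Convergence Bounds}\label{app:conv}
Let $\mu=\Psi\#\pi=\pi e^{U-\gamma+\omega}$ be as in Proposition \ref{prop:transport}. Note that $|U|\le d[U]_0\le d$.

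\begin{lemma}\label{lem:stationary}
We have $\log(\mu Q/\mu)(y)\le C(\kappa d+|y|^2)$ for all $y$, and $\log(\mu Q/\mu)\le\theta^{37}$ on $\cC$.
\end{lemma}

\begin{proof}
We first bound the constant $\lambda$ of Proposition \ref{prop:U}. Let $\nu=\pi e^{U-\gamma}=e^{-\omega}\mu$. Since $\Psi$ moves each coordinate by at most $1$, Gaussian concentration under $\pi$ and \eqref{eq:cube} give
\[
\nu(\bR^d)\le e^{\theta^{38}}\,,\qquad\nu(\cC)\ge e^{-\theta^{38}}\,.
\]
By \eqref{eq:F} and Proposition \ref{prop:U}, $\nu(\bR^d)\ge\nu Q(\cC)\ge e^{\lambda-\theta^{90}}\nu(\cC)$. Hence $\lambda\le3\theta^{38}$.

By \eqref{eq:F} again, $(\mu Q/\mu)(y)=\bE e^\Xi$ with $\Xi=F^U+\omega(X)-\omega(y)$. We have
\[
|a(y,X)|\le Ch\big(|\xi|^2+|\nabla V(y)|^2\big)\,,\qquad|\omega(X)-\omega(y)|\le\theta^{39}(1+|y|+|\xi|)\,.
\]
Together with \eqref{eq:basic}, this gives $\log\bE e^{2\Xi}\le C(\kappa d+|y|^2)$, and the first claim follows.

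Now let $y\in\cC$, so that $\log\bE e^{2\Xi}\le\theta^{-1}$. On the event $|\xi|\le\theta^{-1}$ we have $\Xi\le F^U+3\theta^{38}$. The complementary event has probability at most $\exp(-\theta^{-2}/8)$. By Proposition \ref{prop:U} and the Cauchy--Schwarz inequality,
\[
\bE e^\Xi\le\exp(\lambda+\theta^{90}+3\theta^{38})+\exp\big(\tfrac12\theta^{-1}-\tfrac1{16}\theta^{-2}\big)\le\exp(\theta^{37})\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:map} and Theorem \ref{thm:main}]
We use three known facts about a probability measure $\nu$ with log-Sobolev constant $\alpha'$. Its image under a map with Lipschitz constant $\ell$ has constant $\alpha'/\ell^2$, and it satisfies Talagrand's inequality $W_2^2(\rho,\nu)\le\frac2{\alpha'}\KL(\rho\|\nu)$; see \cite{BGL}. Also, relative entropy contracts under the heat flow \cite{VW,CCSW}:
\[
\KL\big(\rho*\cN(0,2hI)\,\big\|\,\nu*\cN(0,2hI)\big)\le\frac{\KL(\rho\|\nu)}{1+2h\alpha'}\,.
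\]
Both $\mu$ and its image under $x\mapsto x-h\nabla V(x)$ have log-Sobolev constant at least $1/(2\kappa)$. With the data processing inequality, this gives
\begin{equation}\label{eq:sdpi}
\KL(\rho Q\|\mu Q)\le(1+h/\kappa)^{-1}\KL(\rho\|\mu)\qquad\text{for every }\rho\,.
\end{equation}

Let $|X_0|_\infty\le D_0$ and $k_0=1+\lceil N\log_2(1+D_0)\rceil$. For $k\ge k_0$, Lemma \ref{lem:stationary}, \eqref{eq:mom2} and \eqref{eq:cube} give
\[
\int\Big(\log\frac{\mu Q}\mu\Big)_+\rd\rho_{kh}\le\theta^{37}+C\theta^{100}\big\|\kappa d+|X_{kh}|^2\big\|_2\le\theta^{36}\,.
\]
Combining this with \eqref{eq:sdpi}, we obtain
\begin{equation}\label{eq:recursion}
\KL(\rho_{(k+1)h}\|\mu)\le(1+h/\kappa)^{-1}\KL(\rho_{kh}\|\mu)+\theta^{36}\,,\qquad k\ge k_0\,.
\end{equation}

The law $\rho_{k_0h}$ is a convolution with $\cN(0,2hI)$, so $\int|\nabla\log\rho_{k_0h}|^2\rd\rho_{k_0h}\le d/(2h)$. The log-Sobolev inequality and \eqref{eq:mom2} give
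\[
\KL(\rho_{k_0h}\|\pi)\le\kappa\Big(\frac d{2h}+\bE|\nabla V(X_{k_0h})|^2\Big)\le\theta^{-2}\,.
\]
Since $|\log(\mu/\pi)|\le2d+1+|x|$, it follows that $\KL(\rho_{k_0h}\|\mu)\le\theta^{-3}$. We have $(1+h/\kappa)^{-N}\le\theta^{200}$ and $1+\kappa/h\le\theta^{-2}$. So \eqref{eq:recursion} yields
\begin{equation}\label{eq:final}
\KL(\rho_{kh}\|\mu)\le\theta^{30}\qquad\text{for all }k\ge k_0+N\,.
\end{equation}
Here $k_0+N\le C\kappa Lh^{-1}\log(2+D_0)$.

The kernel $Q$ is Feller, and the iterates are tight by \eqref{eq:mom2}, so a stationary distribution $\pi_h$ exists. The transition density is everywhere positive. By Doob's theorem, $\pi_h$ is unique and $\rho_{kh}\to\pi_h$ in total variation. By lower semicontinuity of relative entropy, \eqref{eq:final} also holds for $\pi_h$. Together with Proposition \ref{prop:transport}, this proves Proposition \ref{prop:map}.

Finally, let $\rho$ be $\pi_h$, or $\rho_{kh}$ with $k\ge k_0+N$. Talagrand's inequality for $\mu$ and the coupling $(\Psi(Z),Z)$ give
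\[
\Winf(\rho,\pi)\le W_2(\rho,\mu)+\Winf(\mu,\pi)\le2\sqrt\kappa\,\theta^{15}+\sup_x|\Psi(x)-x|_\infty\lp h\,.
\]
Pinsker's inequality gives $\TV(\rho_{kh},\pi_h)\le2\theta^{15}\le(h/d)^{10}$. Choose $c$ larger than $c_*$ and than all the universal constants and exponents above. Undoing the change of variables proves \eqref{eq:bias} and \eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We return to the original variables. Put $b=3c(n+1)$. By \eqref{eq:Lambda} and the growth assumption, $\Lambda^c\le C_1(\kappa L)^b$, where $C_1$ depends only on $C_G$ and $n$. The first claim therefore follows from Theorem \ref{thm:main}.

For the second, put $\ell=\kappa\log(ed/\varepsilon)$ and choose $\beta h=\varepsilon(C_2\ell)^{-2b}$ with $C_2\ge1$. Then $\kappa L\le(1+2b+2b\log C_2)\ell^2$. If $C_2$ is large enough in terms of $C_G$ and $n$, this gives $\Lambda^c\le(C_2\ell)^{2b}$, that is, $\Lambda^c\beta h\le\varepsilon$. Theorem \ref{thm:main} applies, and
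\[
\sqrt\alpha\,\Winf(\rho_{kh},\pi)\le\Lambda^c\beta h\le\varepsilon\qquad\text{for }k\ge k_*\,.
\]
Moreover,
\[
k_*=\frac{c\,\kappa L}{\beta h}\log(2+\sqrt\beta D_0)\le\frac{C_3}{\varepsilon}\,\ell^{2b+2}\log(2+\sqrt\beta D_0)\,,
\]
with $C_3$ depending only on $C_G$ and $n$. Both claims hold with $c'=6c+2$ and $C'=\max\{C_1,C_3\}$.
\end{proof}

\end{document}
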